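\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\avg}{\mathop{\mathrm{avg}}\nolimits}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Choosing the Distortion Measure After Encoding:\\
Square-Root Redundancy for Binary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Codebooks that are universal over distortion measures allow the measure to be chosen as late as the moment of encoding, with logarithmic redundancy. We ask what it costs to choose it after encoding. A sequence of length $n$ is compressed once, losslessly. A reader with an arbitrary additive distortion measure and distortion level reads a header, and then a subset of the other bits that depends only on the header and on this request. The redundancy is the largest excess, in bits, of the file length over $n$ times the empirical entropy, or of the number of bits read over $n$ times the empirical rate-distortion function. For binary sequences, we prove that the optimal redundancy is of exact order $\sqrt n$. The upper bound is uniform over all sequences, finite reproduction alphabets, distortion measures and levels, and the distortion constraint is met exactly. The lower bound uses only two distortion measures, each forbidding one kind of error. For source alphabets of three or more letters, the optimal redundancy is linear in $n$.\\

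\noindent{\bf Index Terms:} lossy compression, universal coding, successive refinement, redundancy, Skorokhod embedding, submodularity.
\end{abstract}

\section{Introduction}

This paper concerns lossy compression of finite-alphabet sequences under additive distortion measures \cite{Berger}, with the distortion constraint imposed on every source vector. Such codes are called $d$-semifaithful. Under regularity conditions, their redundancy per block grows like $\log n$, both for a known memoryless source \cite{ZYW}, \cite{Fan} and for an unknown one \cite{YS}.

Mahmood and Wagner \cite{MWa}, \cite{MWb} and Merhav \cite{Merhav} added a second kind of universality: the codebook is designed without knowledge of the distortion measure. In \cite{Merhav}, one codebook, drawn from a mixture of memoryless sources, describes a source vector within $O(\log n)$ bits of $n$ times its empirical rate-distortion function. Harbuzova, Ordentlich and Polyanskiy \cite{HOP} treat the analogous question for quadratic forms. In all of these works the encoder must still be told the distortion measure, and each new measure calls for a new encoding of the original data.

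Stored data are usually encoded before their users are known. We therefore postpone the choice by one more step. The data are compressed once, and each user \emph{extracts} some of the stored bits, with no re-encoding. This is how scalable image formats operate \cite{Taubman}, and Dupraz \emph{et al.}\ \cite{DMRK} formalized such extraction for users with different side information. Can one file, no longer than an optimal lossless file, contain an optimal lossy description for every distortion measure?

The closest classical theory is successive refinement \cite{Koshelev}, \cite{EC}; see \cite{NIW} for its second-order behavior and for codes with many layers. It deals with nested descriptions and requires the optimal test channels to form a Markov chain. Logarithmic loss is special in this respect \cite{NW}, but in general the test channels of two distortion measures are not ordered, even for a binary source. The subsets that are read must then overlap without being nested, as in multiple description coding without excess rate \cite{Ahlswede}, here with a continuum of decoders.

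Our main result is that for binary sequences such a file exists, and that its optimal redundancy is $\Theta(\sqrt n)$ bits. We also show that for three or more source letters the redundancy is $\Theta(n)$. The square root is not the usual dispersion term, nor the $\sqrt n$ term of \cite{MWb}. Both of those come from fluctuations of the empirical distribution, whereas our lower bound holds within a single type class. Two limitations should be stated. The subset that is read may depend on the data only through a header common to all readers, so readers who choose each position adaptively are not covered by our converses. Also, we determine the order of the redundancy and not its constant.

The paper is organized as follows. Section \ref{setting} defines the problem. Section \ref{walk} constructs a random walk that contains near-optimal test channels for all distortion measures. Section \ref{main} states the main theorem and proves its direct part, and Section \ref{converse} proves the converse. Section \ref{beyond} treats larger alphabets.

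\section{Notation and Problem Setting}\label{setting}

Information is measured in bits, $\log$ is to the base 2, $h$ is the binary entropy function, and $\KL$ is relative entropy. A number in $[0,1]$ that appears as an argument of $\KL$ stands for a Bernoulli law. We write $[t]_+=\max\{t,0\}$. All constants hidden in $O(\cdot)$ are absolute, and $n$ is assumed large. Standard concentration and entropy inequalities can be found in \cite{BLM}.

The source alphabet has $K$ letters and the reproduction alphabet has $J\ge2$ letters. A \emph{request} is a pair $(d,D)$, where $D\ge0$ and $d$ is a nonnegative $K\times J$ matrix with a zero in every row. The distortion between vectors is additive. The empirical distribution of $\bx$ is $\hat P_{\bx}$, and $R_d(D,P)$ is the rate-distortion function.

An \emph{extractable code} maps each $\bx$ of length $n$ to a file. The file consists of a \emph{header} of fixed length and a binary \emph{body}, whose length is determined by the header. For each request and each header value, the code specifies a set $S$ of body positions and a decoding function. From the header and the bits in $S$, this function must produce a vector within $d$-distortion $nD$ of $\bx$, for every $\bx$ with that header. Let $L(\bx)$ be the file length and let $L_{d,D}(\bx)$ be the header length plus $|S|$. We also require that the whole file determine $\bx$. The code has \emph{redundancy} at most $r$ if, for all $\bx$ and all requests,
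\begin{align}
L(\bx)&\le nH(\hat P_{\bx})+r,\label{store}\\
L_{d,D}(\bx)&\le nR_d(D,\hat P_{\bx})+r.\label{read}
\end{align}
Let $r_n(K,J)$ be the smallest possible redundancy. A request of rate zero in (\ref{read}) shows that the header has at most $r$ bits.

We will use the following form of the optimality conditions for $R_d$ \cite[Section 2.5]{Berger}. If $P$ has full support and $-\lambda$ is the slope of a supporting line of $R_d(\cdot,P)$ at $D'>0$, then there are numbers $\jmath(x)\ge0$ such that
\begin{equation}\label{dual}
\sum_xP(x)\jmath(x)=R_d(D',P)+\lambda D',\qquad
\sum_xP(x)2^{\jmath(x)-\lambda d(x,y)}\le1\quad\text{for all }y.
\end{equation}
Explicitly, $\jmath(x)=-\log\sum_yQ(y)2^{-\lambda d(x,y)}$ for an optimal output distribution $Q$.

\section{A Random Walk that Serves All Distortion Measures}\label{walk}

Let $\bx\in\{0,1\}^n$ have a fraction $p\in(0,1)$ of ones. For $t\in[0,1]$, write $t[1]=t$ and $t[0]=1-t$. A test channel is summarized by the law $\nu$ of the posterior probability of a one. This law has mean $p$. Its rate and distortion are the affine functionals
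\[
\mathsf I(\nu)=h(p)-\int h\,\mathrm d\nu,\qquad
\mathsf D(\nu)=\int\min_y\sum_xt[x]\,d(x,y)\,\nu(\mathrm dt).
\]
An optimal test channel at level $D'$ gives $\mathsf I(\nu)=R_d(D',p)$ and $\mathsf D(\nu)\le D'$.

Let $G=1+\lceil\frac12\log n\rceil$. Put $m_g=2^{-g}$ for $1\le g<G$, $m_G=2^{1-G}$, and $n_g=nm_g$. Then $\sum_gm_g=1$, $n_g\ge\sqrt n/2$ and $\sum_g\sqrt{n_g}=O(\sqrt n)$. \emph{Array} $g$ consists of the cells $(a,b)\in\{1,\ldots,N\}^2$, where $N=N_g$ is the power of two in $[n_g^{1/4},2n_g^{1/4})$. With $p=\sin^2\phi$ and $0<\phi<\pi/2$, its grid is
\[
\alpha_a=\sin^2\Big(\phi-\frac aN\phi\Big),\qquad
\beta_b=\sin^2\Big(\phi+\frac bN\Big(\frac\pi2-\phi\Big)\Big),\qquad 0\le a,b\le N.
\]
There are $O(\sqrt n)$ cells altogether.

A \emph{walk} selects array $g$ with probability $m_g$ and starts in cell $(1,1)$ with value $p$. In cell $(a,b)$, its value jumps to $\alpha_a$ or to $\beta_b$, with probabilities that preserve the mean. In the first case it moves to $(a+1,b)$, and in the second to $(a,b+1)$. It stops when its value is $0$ or $1$. Since the value is a martingale, it equals the conditional probability of ending at $1$.

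A walk in array $g$ leaves the rectangle $\cR^g_{ab}=\{1,\ldots,a\}\times\{1,\ldots,b\}$ with value $\alpha_a$ or $\beta_b$. The exit law $\mu^g_{ab}$ is thus the unique law on these two points with mean $p$. If $ab=0$, the rectangle is empty and the exit value is $p$.

\begin{lemma}\label{select}
For every request $(d,D')$ there are rectangles, one in each array, whose exit laws $\mu_1,\ldots,\mu_G$ satisfy
\[
\sum_gm_g\mathsf D(\mu_g)\le D',\qquad
\sum_gm_g\mathsf I(\mu_g)\le R_d(D',p)+O(n^{-1/2}).
\]
\end{lemma}

Now attach an independent walk to each position $i$ of $\bx$. Let $P_{\bx}$ be the law of these walks when walk $i$ is conditioned to end at $x_i$. For a cell $v$, put
\[
\imath_v=\sum_{i\text{ visits }v}\log\frac{t_i'[x_i]}{t_i[x_i]},
\]
where $t_i$ and $t_i'$ are the values of walk $i$ before and after $v$. For a set $\cI$ of cells, let $\imath(\cI)=\sum_{v\in\cI}\imath_v$. Under $P_{\bx}$, $\bE\,\imath(\cR^g_{ab})=n_g\mathsf I(\mu^g_{ab})$, and the sum over all cells is always $nh(p)$.

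A \emph{class} is specified by an array, a rectangle in it, an exit value and a symbol. It consists of the positions that carry this symbol and whose walks leave this rectangle with this value. We denote its size by $c$ and its mean size by $\bar c$. The class is \emph{rare} if $\bar c<9\ln n$.

\begin{lemma}\label{typical}
With $P_{\bx}$-probability at least $1/2$, all of the following hold.
\begin{enumerate}
\item[(a)] $\sum_v[-\imath_v]_+=O(\sqrt n)$ and $\sum_gN_g^{-1}\sum_{v\text{ in array }g}|\imath_v-\bE\,\imath_v|=O(\sqrt n)$.
\item[(b)] $\sum_g\max_{a,b}|\imath(\cR^g_{ab})-\bE\,\imath(\cR^g_{ab})|=O(\sqrt n)$.
\item[(c)] Every class satisfies $|c-\bar c|\le3\sqrt{\max\{\bar c,9\ln n\}\ln n}$, and only $O(n^{1/4}\log n)$ positions belong to rare classes.
\end{enumerate}
\end{lemma}

\noindent\emph{Discussion.} The walk is a Brownian motion observed when its range reaches a new grid point, and Lemma \ref{select} is a quantitative form of Skorokhod's embedding \cite{Skorokhod}. Morris and Strack \cite{MS} used that embedding to realize arbitrary posterior laws on two states by stopping a single observation process. For coding, the useful feature is that the range of the walk determines which readers still need its next step. Positions with the same range can therefore be encoded together.

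\medskip\noindent\emph{Proof of Lemma \ref{select}.}
Suppose that an atom at $t$ is split between its neighboring grid points $t_0<t<t_1$, preserving the mean. By concavity, $\mathsf D$ does not increase. The $\chi^2$ bound on relative entropy shows that $\mathsf I$ increases, per unit mass, by at most $\log e$ times
\[
\frac{(t-t_0)(t_1-t)}{t(1-t)}
=1-\frac{t_0t_1}t-\frac{(1-t_0)(1-t_1)}{1-t}
\le1-\Big(\sqrt{t_0t_1}+\sqrt{(1-t_0)(1-t_1)}\Big)^2
\le\sin^2\frac\pi{2N}.
\]
So moving a law to the grid costs at most $4/N^2$. Every law on the grid with mean $p$ is a mixture of the exit laws $\mu^g_{ab}$. Minimizing $\mathsf I$ over these mixtures, subject to an upper bound on $\mathsf D$, is a linear program that has a solution with at most two components.

Start from an optimal $\nu$. At step $g<G$, the arrays $g,\ldots,G$, of total mass $2m_g$, still have to realize the current law. Move this law to grid $g$ and reduce it to $w\mu+(1-w)\mu'$, where $\mu,\mu'$ are exit laws and $w\ge1/2$. Set $\mu_g=\mu$, and pass $(2w-1)\mu+(2-2w)\mu'$ on to the next step. In the last array take the full rectangle, which has distortion zero and rate at most one. The total increase in rate is at most $\sum_g8m_g/N_g^2+m_G=O(n^{-1/2})$. \hfill$\Box$

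\medskip\noindent\emph{Proof of Lemma \ref{typical}.}
Let $t$ and $T$ be the values of an unconditioned walk at two ordered stopping times, and let $X$ be its final value. From $\ln^2z\le(z-1)^2/z$ we get $T\ln^2(T/t)\le4(\sqrt T-\sqrt t)^2/\sqrt t$. Together with the same bound for $1-T$, this gives
\begin{equation}\label{var}
\bE\ln^2\frac{T[X]}{t[X]}\le8\,\bE\{f(t)-f(T)\},\qquad f(t)=\sqrt t+\sqrt{1-t}.
\end{equation}
Averaging the conditioned walks over the positions of $\bx$ yields the unconditioned walk. Hence (\ref{var}) telescopes to $\sum_v\mathrm{Var}\,\imath_v=O(n_g)$ in array $g$. By the Cauchy--Schwarz inequality, the second sum in (a) has mean $O(\sqrt n)$. Given the walks up to their arrival at $v$, the variable $\imath_v$ is a log-likelihood ratio. Thus $\bE\,\imath_v\ge0$ and $P_{\bx}\{\imath_v<-s\}\le2^{-s}$, so the first sum in (a) also has mean $O(\sqrt n)$.

For (b), the law on $\{\alpha,\beta\}$ with mean $p$ has $\bE\sqrt T=(p+\sqrt{\alpha\beta})/(\sqrt\alpha+\sqrt\beta)$. The partial derivatives of this expression in $\sqrt\alpha$ and $\sqrt\beta$ are at most one in absolute value. Therefore $\int f\,\mathrm d\mu^g_{ab}$ is Lipschitz in $(a/N,b/N)$, uniformly in $p$. Round $(a,b)$ down to multiples of $N2^{-j}$, for $j=0,\ldots,\log N$. This joins $\cR^g_{ab}$ to the empty rectangle by a chain of nested rectangles, with $O(4^j)$ possible links at stage $j$. The increment of $\imath$ along such a link is a sum of independent terms of size $O(\log n)$, and by (\ref{var}) its variance is $O(n_g2^{-j})$. Bernstein's inequality bounds the mean of the maximum in array $g$ by
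\[
\sum_jO\Big(\sqrt{n_g2^{-j}(j+1)}+(j+1)\log n\Big)=O(\sqrt{n_g}).
\]

Class sizes are binomial, so the Chernoff bound gives the first claim of (c) with probability $1-o(1)$. Fix an array, an index $a\ge1$, a symbol and a side of exit. As $b$ varies, the corresponding events for a walk are nested, so all the rare classes among them lie in a single rare class. The mean number of positions in rare classes is therefore $\sum_gO(N_g\log n)=O(n^{1/4}\log n)$. Markov's inequality, applied to the four quantities whose means we have bounded, completes the proof. \hfill$\Box$

\section{Main Result}\label{main}

\begin{theorem}\label{thm1}
There are absolute constants $0<c_1<c_2$ such that, for all sufficiently large $n$ and every $J\ge2$,
\[
c_1\sqrt n\le r_n(2,J)\le c_2\sqrt n .
\]
The upper bound is attained by an encoder that does not depend on $J$.
\end{theorem}

\noindent\emph{Discussion.} The exponent has a simple explanation. A grid of $N$ posterior values on each side of $p$ costs $n/N^2$ bits, and it divides the file into $N^2$ packets. The direct part spends $O(1)$ extra bits per packet. Encoding the packets separately would cost $O(\log n)$ each, so we select them all jointly, by a second moment argument of the mutual covering type \cite{EV}. The converse shows that any file of small redundancy has such a two-dimensional array of packets, and that the array cannot be had at a lower price.

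\medskip\noindent\emph{Proof of the upper bound in Theorem \ref{thm1}.}
The header states the number of ones. This suffices for constant vectors, so let $0<p<1$. Call a system of walks \emph{typical} for $\bx$ if it has positive probability under $P_{\bx}$ and satisfies (a)--(c) of Lemma \ref{typical}. A \emph{down-set} is a union of rectangles, possibly from several arrays.

\emph{Packet lengths.} The body has one packet for each cell. Given a typical system, assign to cell $(a,b)$ of an array of side $N$ the length
\[
\ell_{(a,b)}=N\Big\lceil\frac1N\sum_{b'\le b}[\imath_{(a,b')}]_+\Big\rceil
-N\Big\lceil\frac1N\sum_{b'<b}[\imath_{(a,b')}]_+\Big\rceil .
\]
For fixed $a$ these lengths telescope. By (a), every down-set $\cI$ has total length
\begin{equation}\label{lengths}
\imath(\cI)\le\ell(\cI)\le\imath(\cI)+O(\sqrt n).
\end{equation}
In particular, the body has length $M\le nh(p)+O(\sqrt n)$.

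The integer $\ell_v/N$ differs from $\bE\,\imath_v/N$, which depends only on $n$ and $p$, by at most $1+|\imath_v-\bE\,\imath_v|/N$. By (a), writing these differences in unary describes the vector $\ell$ in $O(\sqrt n)$ bits. Consequently, for each $\bx$ there is a vector $\ell$ such that the set $\mathcal T$ of typical systems with these lengths has $P_{\bx}(\mathcal T)\ge2^{-O(\sqrt n)}$.

\emph{Codebook.} For given $p$ and $\ell$, draw a codebook as follows. Assign each position to an array at random, with probabilities $m_g$. For each cell $(a,b)$ of array $g$, and each possible content of the packets in $\cR^g_{ab}$, draw $n$ independent uniform variables. The $i$th variable decides the unconditioned step of walk $i$, should it visit that cell. Every body now determines $n$ walks, and the packets of a down-set determine the walks until they leave it.

Let $\mathcal N$ be the number of bodies whose walks lie in $\mathcal T$. Unconditioned walks end at $\bx$ with probability $2^{-nh(p)}$, so $\bE\mathcal N=2^{M-nh(p)}P_{\bx}(\mathcal T)$. For two bodies, let $\cI$ be the largest down-set on which they agree. Their walks coincide inside $\cI$ and use independent variables outside it. Given that the first system is a particular member of $\mathcal T$, the second ends at $\bx$ with probability $2^{\imath(\cI)-nh(p)}$. For each $\cI$ there are at most $2^{M-\ell(\cI)}$ second bodies, and there are $2^{O(\sqrt n)}$ down-sets. By (\ref{lengths}),
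\[
\bE\mathcal N^2\le\bE\mathcal N\cdot2^{M-nh(p)+O(\sqrt n)},\qquad\text{so}\qquad
\Pr\{\mathcal N>0\}\ge\frac{(\bE\mathcal N)^2}{\bE\mathcal N^2}\ge2^{-O(\sqrt n)} .
\]
Draw $n2^{O(\sqrt n)}$ independent codebooks for each $p$ and $\ell$. By the union bound, there is a realization in which every $\bx$ has a suitable body in some codebook. The header specifies $p$, $\ell$ and that codebook. It also lists all positions in rare classes, with their symbols. Padded to a common length, it has $O(\sqrt n)$ bits, which proves (\ref{store}).

\emph{Reading.} Given $(d,D)$, write $R(\cdot)=R_d(\cdot,p)$ and let $c_0$ be a large constant. If $R(0)\le R(D)+c_0/\sqrt n$, put $D'=0$. Otherwise choose $D'\in(0,D)$ with $R(D')=R(D)+c_0/\sqrt n$. The reader extracts the rectangles given by Lemma \ref{select} for $(d,D')$. By (\ref{lengths}) and (b), they contain at most $nR(D')+O(\sqrt n)$ bits, which proves (\ref{read}). Listed positions are reproduced with zero distortion. Any other position, with exit value $t$, is reproduced by a letter $y$ that minimizes $\sum_xt[x]d(x,y)$.

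It remains to check the distortion. Let $k$ range over the $O(\log n)$ classes of the chosen rectangles that have $\bar c_k>0$; the others are empty. Class $k$ has symbol $x_k$, exit value $t_k$ and per-letter distortion $d_k$, and $\sum_k\bar c_kd_k\le nD'$. If $D'=0$, every $d_k$ vanishes and we are done. Otherwise take $\lambda$ and $\jmath$ from (\ref{dual}). By convexity, $\lambda n(D-D')\ge c_0\sqrt n$. Define $z_k$ by
\begin{equation}\label{split}
\lambda d_k=\jmath(x_k)-\log\frac{t_k[x_k]}{p[x_k]}+z_k\log e .
\end{equation}
Lemma \ref{select} and the equality in (\ref{dual}) give $\sum_k\bar c_kz_k\le O(\sqrt n)$. The inequality in (\ref{dual}) gives $\sum_k\bar c_k(e^{-z_k}-1)\le0$. Since $z-1+e^{-z}\ge\frac13\min\{z^2,|z|\}$,
\begin{equation}\label{gap}
\sum_k\bar c_k\min\{z_k^2,|z_k|\}=O(\sqrt n).
\end{equation}

Put $\tilde c_k=0$ for rare classes and $\tilde c_k=c_k$ for the others. The distortion is at most $\sum_k\tilde c_kd_k$. By (c),
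\[
0\le c_k-\tilde c_k=O(\log n),\qquad|\tilde c_k-\bar c_k|\le\bar c_k,\qquad(\tilde c_k-\bar c_k)^2\le9\bar c_k\ln n .
\]
Multiply (\ref{split}) by $\tilde c_k-\bar c_k$ and sum over $k$. The first term contributes at most $\sum_k(c_k-\bar c_k)\jmath(x_k)=0$, because the numbers of zeros and ones are fixed. The second contributes $O(\sqrt n)+O(\log^3n)$, by (b). For the third, use
\[
(\tilde c_k-\bar c_k)z_k\le9\ln n+\bar c_k\min\{z_k^2,|z_k|\}
\]
and (\ref{gap}). Thus $\lambda(\sum_k\tilde c_kd_k-nD')\le O(\sqrt n)$, with a constant that does not depend on $c_0$. For $c_0$ large enough, the distortion is at most $nD$. \hfill$\Box$

\section{The Converse}\label{converse}

We prove a stronger statement, which also covers a known binary symmetric source, stored without a header, with a constraint on the expected number of errors. For a string $C$ and a set $A$ of positions, $C_A$ denotes the substring.

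\begin{theorem}\label{thm2}
There is an absolute constant $c>0$ with the following property. Let $n$ be even and sufficiently large, and let $r\ge1$. Let $X\in\{0,1\}^n$ be random, with $H(X)\ge n-r$ and $\bE\sum_iX_i=n/2$. Let $C\in\{0,1\}^M$, $M\le n+r$, be a one-to-one function of $X$. Suppose that for every $\beta\in[0.51,0.52]$ there are a fixed set $S$ and a binary vector $Y$, determined by $C_S$, such that
\[
|S|\le n\Big(1-\frac{h(\beta)}{2\beta}\Big)+r,\qquad Y_i\ge X_i\ \text{ for all }i,\qquad\bE\sum_iY_i\le\frac n{2\beta}.
\]
Suppose that the same holds with $1-X$ in place of $X$. Then $r\ge c\sqrt n$.
\end{theorem}

\noindent\emph{Proof of the lower bound in Theorem \ref{thm1}.}
For even $n$, let $X$ be uniform on the vectors of weight $n/2$ that have the most frequent header. Take $d(0,0)=d(1,1)=0$, $d(0,1)=1$, $d(1,0)=n$ and $D=1/(2\beta)-1/2$. Any further reproduction letters are copies of the letter $1$. No one can be reproduced as a zero, and $R_d(D,p)\le h(p)-(p+D)h(p/(p+D))$. This measure and its mirror image give the hypotheses of Theorem \ref{thm2}, with $r+O(\log n)$ in place of $r$. For odd $n$, use weight $(n-1)/2$ and append a constant $1$. This changes the rate bounds by $O(1)$ bits. \hfill$\Box$

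\medskip
The proof of Theorem \ref{thm2} occupies the rest of the section. We show that the file contains an $N\times N$ array of packets of about $n/N^2$ bits, and that typical staircases in this array are nearly optimal descriptions. A staircase can be varied at $N$ corners. Choosing the corners after seeing the data saves about $\sqrt n/N$ bits at each one, which would compress $X$ below its entropy.

Let $\eta>0$ be a small absolute constant, fixed last, and let $N=\lfloor(\eta\sqrt n)^{1/2}\rfloor$. If $r>N^2$ there is nothing to prove, so assume
\begin{equation}\label{standing}
r\le N^2\le\eta\sqrt n .
\end{equation}

\subsection{A submodular defect}

Put the coordinates of $X$ in a uniformly random order, and let $m=n/2$. Let $V$ consist of the order and the first $m$ symbols, and let $Z$ be the vector of the last $m$ symbols. Revealing random coordinates in order to decorrelate the others is the device of \cite{Montanari}. For $A\subseteq\{1,\ldots,M\}$, let $\cF_A=\sigma(V,C_A)$ and define
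\[
q_A=\bE\{Z|\cF_A\},\qquad\hat q_{A,i}=\bE\{Z_i|\cF_A,Z_1,\ldots,Z_{i-1}\},
\]
\[
F(A)=\tfrac12(n+r-|A|)-H(Z|\cF_A),\qquad\TC(A)=\sum_iH(Z_i|\cF_A)-H(Z|\cF_A).
\]
Vectors are multiplied coordinatewise, and $q^\otimes$ is the product Bernoulli law with mean $q$. We write $\|\xi\|$ for the Euclidean norm, $\|\xi\|_2^2=\bE\|\xi\|^2$, and $\xi\simeq\xi'$ if $\|\xi-\xi'\|_2^2=O(r)$.

\begin{lemma}\label{defect}
For all sets $A$ and $B$, with $\Phi=F(A)+F(B)$, the following hold.
\begin{enumerate}
\item[(a)] $F(A)\ge0$ and $F(A\cap B)+F(A\cup B)\le\Phi$.
\item[(b)] $\big|\sum_iH(Z_i|\cF_A)-\frac12(n+r-|A|)\big|\le F(A)$, and $2\|\hat q_A-q_A\|_2^2\le\TC(A)\le2F(A)$.
\item[(c)] $\|\bE\{q_A|\cF_B\}-q_{A\cap B}\|_2^2\le\Phi$.
\item[(d)] If $\Pi$ is an $\cF_B$-measurable orthogonal projection of rank at most $k$, then $\|\Pi(q_A-q_{A\cap B})\|_2^2\le2\Phi+k$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Given $C_A$ and the order, the entropy of the first $j$ symbols is concave in $j$ \cite{Han}. Hence $\sum_iH(Z_i|\cF_A)$ is at most the entropy of the first $m$ symbols, which is $H(X|C_A)-H(Z|\cF_A)$. Also $H(X|C_A)\le M-|A|$. Thus
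\[
H(Z|\cF_A)\le\sum_iH(Z_i|\cF_A)\le n+r-|A|-H(Z|\cF_A).
\]
This gives $F\ge0$ and, with Pinsker's inequality, (b). Up to an additive constant, $F(A)$ equals $H(C_A|V)-|A|/2$. Therefore
\[
\Phi-F(A\cap B)-F(A\cup B)=I(C_A;C_B|\cF_{A\cap B})\ge0,
\]
which completes (a).

Draw $Z'$ from the law of $Z$ given $\cF_A$, conditionally independently of everything else. By data processing,
\[
\bE\,\KL\big(P_{Z'|\cF_B}\,\big\|\,q_{A\cap B}^\otimes\big)=I(Z';C_B|\cF_{A\cap B})+\TC(A\cap B)\le\Phi+F(A\cap B)\le2\Phi .
\]
Pinsker's inequality for the marginals gives (c). A centered vector $\xi$ of independent Bernoulli variables satisfies $\bE e^{\langle t,\xi\rangle}\le e^{\|t\|^2/8}$. Averaging over $t=\sqrt2\,\Pi\gamma$, with $\gamma$ standard Gaussian, gives $\bE e^{\|\Pi\xi\|^2}\le2^{k/2}$. The variational formula for relative entropy now yields $\|\Pi(Z'-q_{A\cap B})\|_2^2\le2\Phi+k$. Since $\bE\{Z'|\cF_{A\cup B}\}=q_A$, Jensen's inequality gives (d). \hfill$\Box$

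\medskip
To \emph{sort} a list of sets is to replace it by the increasing chain, of the same length, in which each element appears equally often. Sorting does not increase the sum of a submodular function, because it can be carried out by repeatedly replacing two sets by their intersection and union \cite{Lovasz}.

\subsection{The file contains a two-dimensional array}

Put $\delta=0.01/(2N+1)$.

\begin{lemma}\label{chains}
There are sets $B_0\subseteq\cdots\subseteq B_N$ and numbers $\beta_0<\cdots<\beta_N$ in $[0.51,0.52]$, at least $\delta$ apart, such that the indicator vectors $\zeta_b=\ind\{q_{B_b}<1/4\}$ satisfy
\[
F(B_b)=O(r),\qquad q_{B_b}\simeq\beta_b(1-\zeta_b),\qquad\zeta_bZ\simeq0 .
\]
Likewise, there are sets $A_0\subseteq\cdots\subseteq A_N$ and numbers $\alpha_0>\cdots>\alpha_N$ in $[0.48,0.49]$, at least $\delta$ apart, such that $\omega_a=\ind\{q_{A_a}>3/4\}$ satisfies
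\[
F(A_a)=O(r),\qquad q_{A_a}\simeq\alpha_a+(1-\alpha_a)\omega_a,\qquad\omega_a(1-Z)\simeq0 .
\]
\end{lemma}

\noindent\emph{Proof.} The second statement is the first one for $1-X$. Take $\beta$, $S$ and $Y$ as in the theorem. Let $W$ be obtained from $X$ by turning each one into a zero, independently, with probability $1/2$. Concavity of entropy and the monotonicity of $y\mapsto yh(a/y)$ give
\[
\sum_iH(X_i|Y_i)\le\frac{nh(\beta)}{2\beta}\le n+r-|S|\le H(X|C_S)+2r,\qquad
H(W|C_S)\le\frac{nh(\beta/2)}{2\beta}.
\]
Since $H(Z|\cF_S)\ge H(X|C_S)-\frac12\sum_iH(X_i|Y_i)$, it follows that $F(S)\le2r$.

We control the shape of the posterior by a functional of the Witsenhausen--Wyner type \cite{WW}. Let
\[
\varphi(t)=h(t/2)-\rho h(t)-\kappa t,\qquad\rho=\frac{\ln(1-\beta/2)}{\ln(1-\beta)},
\]
with $\kappa$ chosen so that $\varphi(\beta)=0$. We have
\[
t\varphi''(t)\ln2=\frac1{1-t}\Big(\rho-\frac{1-t}{2-t}\Big).
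\]
The number $\rho$ is the average of the decreasing function $(1-t)/(2-t)$ over $[0,\beta]$, with weight $1/(1-t)$. So $\rho<1/2$, $\rho$ decreases with $\beta$, and $\beta\varphi'(\beta)=\int_0^\beta t\varphi''(t)\,\mathrm dt=0$. Moreover, $\varphi$ is strictly concave up to a point below $\beta$, and $\varphi''>0$ beyond that point. As $\varphi(0)=0$, the function $\varphi(t)$ is at least a positive constant times $t(t-\beta)^2$ on $[0,1]$, uniformly over our compact range of $\beta$. Define
\[
\Gamma_\beta(A)=H(W|C_A)-\rho H(X|C_A)-\kappa n/2 .
\]
The bounds above give $\Gamma_\beta(S)\le r$. For any $A$, expand both entropies by the chain rule in the random order, and condition on the past of $X$ in place of the past of $W$. Discarding the first $m$ terms, which are nonnegative, gives
\begin{equation}\label{shape}
\Gamma_\beta(A)\ge\sum_{i=1}^m\bE\,\varphi(\hat q_{A,i})\ge0 .
\end{equation}
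Furthermore, $\Gamma_\beta(A)$ equals $H(C_A|W)-(1-\rho)H(C_A)$ plus a term that does not depend on $A$, and $|A|-2r\le H(C_A)\le|A|$.

Take the $2N+2$ equally spaced values of $\beta$ from $0.51$ to $0.52$. Sort their sets $S$, and assign the larger sets of the chain to the larger values of $\beta$. The sums of $F(A)$ and of $H(C_A|W)$ do not increase, and the sum of $|A|$ is unchanged. The sum of $\rho|A|$ does not increase either, since each element now appears with the smallest values of $\rho$. So the average of $F+\Gamma_\beta$ over the chain is at most $5r$. Retain $N+1$ members for which this quantity is at most $10r$.

For a retained set $B$, (\ref{shape}) shows that the vector of distances from $\hat q_{B,i}$ to $\{0,\beta\}$ is $\simeq0$. Since $\hat q_B\simeq q_B$, we obtain $q_B\simeq\beta(1-\zeta)$. Finally,
\[
\bE\,\zeta_iZ_i=\bE\,\zeta_i\hat q_{B,i}\le\bE\,\hat q_{B,i}\ind\{\hat q_{B,i}<\tfrac38\}+\Pr\{|\hat q_{B,i}-q_{B,i}|>\tfrac18\},
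\]
and both terms sum to $O(r)$ over $i$. \hfill$\Box$

\medskip
Let $\cR_{ab}=A_a\cap B_b$ and $\cR=\cR_{NN}$. By Lemma \ref{defect}(a), $F(\cR_{ab})=O(r)$. The \emph{cell} $(a,b)$ is the set of positions in $\cR$ that first appear in the two chains at $A_a$ and $B_b$, respectively.

\begin{lemma}\label{cells}
At least $3N^2/4$ of the cells with $a,b\ge1$ have size at least $n\delta^2$.
\end{lemma}

\noindent\emph{Proof.} Fix $a$ and $b$, drop these subscripts where possible, and write $q=q_{A\cap B}$. Put
\[
e_a=q_A-\alpha-(1-\alpha)\omega\simeq0,\qquad e'_b=q_B-\beta(1-\zeta)\simeq0 .
\]
Lemma \ref{chains} gives $\zeta\omega\simeq0$. By Lemma \ref{defect}(c),
\[
\zeta(q-\alpha)\simeq\zeta\,\bE\{q_A-\alpha|\cF_B\}\simeq(1-\alpha)\bE\{\zeta\omega|\cF_B\}\simeq0,
\]
and symmetrically $\omega(\beta-q)\simeq0$. Condition the first relation on $\cF_{A\cap B}$ and use $\beta\,\bE\{\zeta|\cF_{A\cap B}\}\simeq\beta-q$. This yields
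\begin{equation}\label{twovalued}
(q-\alpha)(\beta-q)\simeq0 .
\end{equation}

Let $h_{\alpha\beta}$ be the affine function that agrees with $h$ at $\alpha$ and $\beta$. Hermite interpolation gives, uniformly on $[0,1]$,
\[
h(t)=h_{\alpha\beta}(t)+k_1(t-\alpha)(\beta-t)^2+k_2(t-\alpha)^2(\beta-t)+O\big((t-\alpha)^2(\beta-t)^2\big),
\]
where $k_1,k_2$ are smooth functions of $(\alpha,\beta)$. Substitute $t=q_i$, sum over $i$ and take expectations. The affine term gives $mh_{\alpha\beta}(1/2)$, and the remainder gives $O(r)$ by (\ref{twovalued}). By (\ref{twovalued}) and Lemma \ref{defect}(c),
\[
(\beta-q)^2\simeq(\beta-\alpha)(\beta-q)\simeq(\beta-\alpha)\beta\,\bE\{\zeta|\cF_A\}.
\]
Since $\omega(\beta-q)\simeq0$ and $e_a\simeq0$, it follows that
\begin{align*}
\bE\langle q-\alpha,(\beta-q)^2\rangle&=\bE\langle(1-\alpha)\omega+e_a,(\beta-q)^2\rangle\\
&=(\beta-\alpha)\beta\,\bE\langle e_a,\zeta_b\rangle+O(r).
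\end{align*}
The other cubic term is symmetric. Lemma \ref{defect}(b) now gives
\begin{equation}\label{size}
|\cR_{ab}|=n\big(1-h_{\alpha_a\beta_b}(\tfrac12)\big)+k_3\,\bE\langle e_a,\zeta_b\rangle+k_4\,\bE\langle e'_b,\omega_a\rangle+O(r),
\end{equation}
where $k_3,k_4$ are smooth functions of $(\alpha_a,\beta_b)$.

The size of a cell is the mixed second difference of (\ref{size}). With $s=\frac12-\alpha$ and $t=\beta-\frac12$,
\[
1-h_{\alpha\beta}(\tfrac12)=\sum_{j\ge1}\frac{4^j}{2j(2j-1)\ln2}\,st\,\frac{s^{2j-1}+t^{2j-1}}{s+t}.
\]
The first term has mixed derivative $2/\ln2$. For $s,t\le0.02$, the mixed derivative of the $j$th term is at most $(2j/\ln2)\,0.04^{2j-2}$ in absolute value. So the mixed derivative of the sum exceeds $2$, and the first term of (\ref{size}) contributes at least $2n\delta^2$ to each cell.

The error terms of (\ref{size}) may be much larger than a cell, but they have small total variation. Since $B_{b-1}\subseteq B_b$,
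\[
\bE\langle\zeta_{b-1},1-\zeta_b\rangle\le4\,\bE\langle\zeta_{b-1},q_{B_b}\rangle=4\,\bE\langle\zeta_{b-1},Z\rangle=O(r).
\]
The number of changes in a binary sequence is at most one plus twice its number of descents. As $|e_{a,i}|\le1$ and $\bE\sum_i|e_{a,i}|=O(\sqrt{nr})$, the sequence $b\mapsto k_3\bE\langle e_a,\zeta_b\rangle$ has total variation $O(\sqrt{nr}+Nr)$ for each $a$. The term with $k_4$ obeys the same bound with $a$ and $b$ interchanged. The absolute mixed differences of all the error terms thus sum to $O(N\sqrt{nr}+N^2r)$, which is $O(\eta n)$ by (\ref{standing}). Hence only $O(\eta/\delta^2)=O(\eta N^2)$ cells are smaller than $n\delta^2$. \hfill$\Box$

\subsection{Staircases}

Cell $(a,b)$ is said to lie at level $a+b$. Let $s=(s_u)$ assign a sign to each of the $(N+1)^2$ cells $u$. The \emph{staircase} $U_k(s)$ consists of all cells below level $k$ and the cells of level $k$ with $s_u=+1$. Its smallest and largest versions are $U_k^-$ and $U_k^+=U_{k+1}^-$. Let $\avg$ denote the uniform average over $s$. We claim that
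\begin{equation}\label{stairs}
\sum_{k=0}^{2N}\big[F(U_k^-)+F(U_k^+)+\avg F(U_k(s))\big]=O(Nr).
\end{equation}
Each staircase involves the signs of one level only, so it suffices to consider signs $s_a$ that depend only on $a$. Then $U_k(s)=\{\psi(a)+b\le k\}$, where $\psi(a)=a+\ind\{s_a=-1\}$ is nondecreasing. The sets $U_0(s),\ldots,U_{2N+1}(s)$ arise by sorting the subsets $\{\psi(a)\le j\}$ and $\{b\le j\}$ of $\cR$, for $0\le j\le N$. Each of these is empty or is one of the $\cR_{ab}$, and $F(\emptyset)\le2r$. This proves (\ref{stairs}).

Let $\cG=\cF_\cR$. For $U\subseteq\cR$, let $\bar q_U$ be $q_U$ clipped to $[0.48,0.52]$. Lemma \ref{chains} for $A_N$ and $B_N$, with Jensen's inequality, gives $\bar q_U\simeq q_U$. Note that $\KL(t\|t')\le6(t-t')^2$ for $t'\in[0.48,0.52]$. Define the $\cG$-measurable vectors
\[
\theta_U=\log\frac{\bar q_U}{1-\bar q_U},\qquad
\Theta(s)=\sum_{k=0}^{2N}\big(\theta_{U_k(s)}-\avg\theta_{U_k(\cdot)}\big),\qquad
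v_u=\avg s_u\Theta(s).
\]
The coordinates of $\Theta(s)$ are $O(N)$. Different levels use independent signs, and $q_{U_k^-}$ is a bounded martingale in $k$. Therefore
\begin{equation}\label{energy}
\avg\|\Theta(s)\|_2^2\le\sum_k\avg\|\theta_{U_k(s)}-\theta_{U_k^-}\|_2^2\le O(1)\sum_k\|q_{U_k^+}-q_{U_k^-}\|_2^2=O(n).
\end{equation}

\begin{lemma}\label{orth}
There are $\cG$-measurable, pairwise orthogonal vectors $w_u$, with $\|w_u\|\le1$, such that $\sum_u\bE\langle v_u,w_u\rangle\ge c_3N\sqrt n$. Here $c_3>0$ does not depend on $\eta$.
\end{lemma}

\noindent\emph{Proof.} By (\ref{stairs}), the summand there is $O(r)$ for all but $N/4$ levels. Call a cell with $a,b\ge1$ \emph{good} if it lies at one of these levels and has size at least $n\delta^2$. By Lemma \ref{cells}, there are at least $N^2/2$ good cells. For the other cells put $w_u=0$.

Fix a good cell $u=(a,b)$ at level $k$. By (\ref{standing}), $r+N^2=O(\eta^2)|u|$. For a staircase $U$ of level $k$,
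\[
U\cup u=U\cup\cR_{ab},\qquad U\setminus u=U\cap(A_{a-1}\cup B_{b-1}),
\]
so both sets have defect at most $F(U)+O(r)$. Put $\Delta(U)=q_{U\cup u}-q_{U\setminus u}$ and $\Delta_u=\Delta(U_k^-)$. By Lemma \ref{defect}(b),
\[
\sum_i\bE\,\KL(q_{U\cup u,i}\|q_{U\setminus u,i})=\tfrac12|u|+O(F(U)+r).
\]
The left side is at least $2\|\Delta(U)\|_2^2$. It does not decrease when the conditional mean $q_{U\setminus u}$ is replaced by $\bar q_{U\setminus u}$, so it is at most $12\|\Delta(U)\|_2^2+O(r)$. Consequently,
\[
|u|/30\le\|\Delta_u\|_2^2\le|u|,\qquad\avg\|\Delta(U_k(s))\|_2^2\le|u| .
\]
Apply Lemma \ref{defect}(c) to $U\setminus u$ and $U_k^-\cup u$, whose intersection is $U_k^-$. It gives
\[
\avg\bE\langle\Delta(U_k(s)),\Delta_u\rangle\ge\|\Delta_u\|_2^2-O\big(\sqrt{r|u|}\big).
\]
Now $v_u=\frac12\avg(\theta_{U_k(s)\cup u}-\theta_{U_k(s)\setminus u})$. On $[0.48,0.52]$, the slope of $\log(t/(1-t))$ lies between $4/\ln2$ and $1.002\cdot4/\ln2$. Hence $\|v_u\|_2=O(\sqrt{|u|})$ and
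\begin{equation}\label{corr}
\bE\langle v_u,\Delta_u\rangle\ge\frac2{\ln2}\Big(\frac1{30}-0.002\Big)|u|-O\big(\sqrt{r|u|}\big)\ge\frac{|u|}{20}.
\end{equation}

List the good cells in order of level, and let $\Pi_u$ project onto the span of the earlier vectors $\Delta_{u'}$. This projection is $\cF_{U_k^+\setminus u}$-measurable. Lemma \ref{defect}(d) gives $\|\Pi_u\Delta_u\|_2^2=O(r+N^2)$.

Next let $\Omega=\{\|\Delta_u\|^2>|u|\}$. Write $A=U_k^-$ and $\Lambda=\log[P(Z|\cF_A)/q_A^\otimes(Z)]$. Since $C_u$ is a function of $(V,Z)$,
\[
2\|\Delta_u\|^2\le\KL\big(P_{Z|\cF_{A\cup u}}\big\|q_A^\otimes\big)=-\log P(C_u|\cF_A)+\bE\{\Lambda|\cF_{A\cup u}\}.
\]
Each of the variables $-\Lambda$ and $-\log P(C_u|\cF_A)-|u|$ exceeds $t$ with probability at most $2^{-t}$, and $\bE\Lambda=\TC(A)$. Thus $2\|\Delta_u\ind_\Omega\|_2^2\le|u|\Pr\{\Omega\}+\TC(A)+3$. As $|u|\Pr\{\Omega\}\le\|\Delta_u\ind_\Omega\|_2^2$, we conclude that $\Delta_u\ind_\Omega\simeq0$.

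Set $w_u=|u|^{-1/2}(\Delta_u-\Pi_u\Delta_u)\ind_{\Omega^c}$. These vectors are orthogonal and have norm at most one. By (\ref{corr}) and the last two estimates,
\[
\bE\langle v_u,w_u\rangle\ge\sqrt{|u|}/20-O\big(\sqrt{r+N^2}\big)\ge\delta\sqrt n/40 .
\]
Summing over the good cells proves the lemma. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm2}}

Suppose that random signs $s$ are coupled to the data in such a way that $s$ is uniform and independent of $\cG$. They may still depend on $Z$. We bound
\[
\Psi=\bE\langle\Theta(s),Z-q_\cR\rangle
\]
from above for every such coupling, and from below for one of them. The lower bound is a Sudakov-type estimate, related to the large fluctuations of empirical processes over lower layers \cite{Dudley}.

\emph{Upper bound.} For a fixed $U\subseteq\cR$, consider the two-part code length
\[
\Lambda_U=-\log P(C_U|V)-\log\bar q_U^{\,\otimes}(Z).
\]
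It satisfies
\[
\bE\Lambda_U\le H(Z|V)+2F(U)+O(r),\qquad\Lambda_U=\bE\{\Lambda_U|\cG\}-\langle\theta_U,Z-q_\cR\rangle .
\]
Given $V$, one can describe $Z$ by sending the at most $N+1$ signs of level $k$ and then using this code with $U=U_k(s)$. Hence $H(Z|V)\le N+1+\bE\Lambda_{U_k(s)}$. Since $s$ is uniform and independent of $\cG$,
\[
\bE\langle\theta_{U_k(s)},Z-q_\cR\rangle\le N+1+2\avg F(U_k(s))+O(r).
\]
The centering terms of $\Theta$ are $\cG$-measurable and contribute nothing to $\Psi$. Summing over $k$ and using (\ref{stairs}), we get
\begin{equation}\label{upper}
\Psi\le O(N^2+Nr).
\end{equation}

\emph{Lower bound.} Let $\gamma=(\gamma_1,\ldots,\gamma_m)$ and $(\gamma'_u)$ be independent standard Gaussian variables, independent of $\cG$. Put
\[
s_u=\mathrm{sign}\Big(\langle w_u,\gamma\rangle+\sqrt{1-\|w_u\|^2}\,\gamma'_u\Big).
\]
By orthogonality, these signs are independent and uniform given $\cG$. Also $\bE\{\gamma|s,\cG\}=\sqrt{2/\pi}\sum_us_uw_u$. By Lemma \ref{orth},
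\[
\bE\langle\Theta(s),\gamma\rangle\ge\sqrt{2/\pi}\,c_3N\sqrt n .
\]

Let $\bar\gamma$ be $\gamma$ clipped to $[-\tau,\tau]$, and let $\varepsilon=\bE\cosh(\gamma_1-\bar\gamma_1)-1$, which tends to zero as $\tau\to\infty$. For $|t|\le1$ we have $\bE e^{t(\gamma_1-\bar\gamma_1)}\le e^{\varepsilon t^2}$. Each value of $s$ has conditional probability $2^{-(N+1)^2}$. So Jensen's inequality gives
\[
\lambda\,\bE\{\langle\Theta(s),\gamma-\bar\gamma\rangle|s,\cG\}\le(N+1)^2+\varepsilon\lambda^2\|\Theta(s)\|^2,
\]
provided that $\lambda|\Theta_i(s)|\le1$ for all $i$. With $\lambda=N/\sqrt{\varepsilon n}$ and (\ref{energy}), clipping loses only $O(\sqrt\varepsilon N\sqrt n)$. Fix $\tau$ so large that $\bE\langle\Theta(s),\bar\gamma\rangle\ge c_3N\sqrt n/2$. The proviso holds for small $\eta$, because $\lambda|\Theta_i(s)|=O(\eta/\sqrt\varepsilon)$.

Given $\cG$ and the Gaussian variables, generate $Z$ sequentially. Let $Z_i=1$ with probability
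\[
\hat q_{\cR,i}+\frac{\chi_i\bar\gamma_i}{4\tau},\qquad\chi_i=\ind\{\tfrac14\le\hat q_{\cR,i}\le\tfrac34\}.
\]
The variable $\bar\gamma_i$ is centered and independent of $\cG$ and $Z_1,\ldots,Z_{i-1}$. Therefore $Z$ has its original law given $\cG$, and this is a valid coupling. We have $\hat q_\cR\simeq q_\cR\simeq\bar q_\cR$, and hence $\chi\simeq1$. By (\ref{energy}) and the Cauchy--Schwarz inequality,
\[
\Psi=\frac1{4\tau}\bE\langle\Theta(s),\chi\bar\gamma\rangle+\bE\langle\Theta(s),\hat q_\cR-q_\cR\rangle\ge\frac{c_3}{8\tau}N\sqrt n-O(\sqrt{nr}).
\]

By (\ref{standing}), the right side of (\ref{upper}) is $O(\eta N\sqrt n)$. For $\eta$ small enough, the two bounds force $\sqrt r$ to be at least a positive constant times $N$. Since $N^2$ is of order $\sqrt n$, the theorem follows. \hfill$\Box$

\section{Beyond Binary Sources}\label{beyond}

The construction of Section \ref{walk} relies on the fact that all posterior distributions lie on one line. With three letters, different requests move the posterior along different lines. The corresponding descriptions can then share very few bits, much as in the theorem of G\'acs and K\"orner \cite{GK}.

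\begin{theorem}\label{thm3}
There is an absolute constant $c>0$ such that the following holds for $K\ge3$, $J\ge2$ and all sufficiently large $n$. If an extractable code satisfies (\ref{read}) with $r\ge\log n$, then some vector that uses only three letters has $L(\bx)\ge cn\sqrt{n/r}$. In particular, $r_n(K,J)=\Theta(n)$ for every fixed $K\ge3$.
\end{theorem}

\noindent\emph{Proof of Theorem \ref{thm3}.}
Fix a type $P$ on three letters, with all three entries at least $1/4$. Let $X$ be uniform on the vectors of this type that have the most frequent header, and let $C$ be the body. Then $H(X)\ge nH(P)-O(r)$. Let $P_{A,i}$ be the law of $X_i$ given $C_A$ and $X_1,\ldots,X_{i-1}$.

For a unit vector $e\in\mathbb R^3$ with zero sum, put $P_\pm=P\pm e/5$ and $I_e=H(P)-\frac12[H(P_+)+H(P_-)]$. Pinsker's inequality gives $I_e\ge1/50$. Consider the request with two reproduction letters
\[
d(x,\pm)=-\log P_\pm(x),\qquad D=H(P)-I_e .
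\]
Subtracting the row minima only shifts $D$, because the type is fixed, and extra letters are handled by duplicating rows and columns. We have $R_d(D,P)\le I_e$, so the set $S$ that is read has $|S|\le nI_e+r$. If $Y$ is the reproduction, the distortion constraint gives
\[
nD\ge H(X)-H(C_S)+\sum_i\bE\,\KL(P_{S,i}\|P_{Y_i}).
\]
It follows that $nI_e-O(r)\le H(C_S)\le|S|\le nI_e+r$, and that the sum of divergences is $O(r)$. This is the familiar fact that a good code reproduces the backward test channel \cite{SC}. In particular, the mean squared distances of the $P_{S,i}$ from the line $P+\mathbb Re$ sum to $O(r)$.

Let $S'$ correspond to a second direction, at angle $\vartheta$ from $e$, and let $T=S\cap S'$. By Jensen's inequality, the $P_{T,i}$ satisfy the same bound for both lines. Hence $\sum_i\bE\|P_{T,i}-P\|^2=O(r/\sin^2\vartheta)$. Since $H(C_S)\ge|S|-O(r)$,
\[
|T|\le H(C_T)+O(r)\le\sum_i\bE\,\KL(P_{T,i}\|P)+O(r)=O(r/\sin^2\vartheta).
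\]

Take $k=\lfloor c'\sqrt{n/r}\rfloor$ equally spaced directions, with $c'$ a small constant. Because $\sum_{j=1}^{k-1}\sin^{-2}(\pi j/k)=O(k^2)$, each of the $k$ sets contains at least $n/50-O(rk^2)\ge n/100$ positions that belong to none of the others. So the body has at least $kn/100$ bits. If $k=0$, the required bound follows from losslessness alone. Finally, (\ref{store}) limits the files under consideration to $n\log3+r$ bits, which forces $r=\Omega(n)$. Storing $\bx$ verbatim gives $r_n(K,J)\le n\lceil\log K\rceil$. \hfill$\Box$

\end{document}
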